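\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage{mathtools}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}
\title{Quadratic Stiefel optimization is fixed-parameter approximable}
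\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that any quadratic function on the Stiefel manifold of $k$-frames in $n$-space can be globally maximized, to within $\eps$ times its range, in randomized time $(2/\eps)^{O(k^2)}n^{O(1)}$. For fixed $k$ and $\eps$, nearly linear time suffices. Under the Gap Exponential Time Hypothesis, the exponent $k^2$ is optimal for every sufficiently small $\eps$. So there is a randomized $\mathrm{PTAS}$ when $k=O(\sqrt{\log n})$ and, under that hypothesis, none when $k/\sqrt{\log n}\to\infty$. The algorithm rests on a general result: an $\eps$-net for the image of the unit sphere under $m$ normalized quadratic forms can be computed, with preimages, in $(2/\eps)^{O(m)}$ times nearly linear randomized time. In particular, nonconvex quadratic programs over a ball with any fixed number of quadratic constraints can be solved in nearly linear time, up to any fixed additive error in the normalized objective and constraints.
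\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In most applications of the Stiefel manifold
\[
\V(k,n)=\{X\in\R^{n\times k}:X^\tp X=I\},
\]
one looks for a few orthonormal vectors in a space of very high dimension. For a single vector, unconstrained quadratic programming (QP) is the trust-region problem, which can be solved to any fixed accuracy in nearly linear time \cite{HK}. When $k$ is part of the input, Lai, Lim, and Tang \cite{LLT} proved that it is NP-hard and has no $\mathrm{FPTAS}$ unless $\mathrm{P}=\mathrm{NP}$. Their reduction places a $k$-vertex graph on the diagonal of $X$ and makes no use of the remaining $n-k$ rows. It therefore leaves open what happens when $k\ll n$. Is a tall Stiefel manifold harder to optimize over than a square one with the same number of columns?

The known algorithms suggest that it is much harder. Exhaustive search is exponential in $nk$. Since $\V(k,n)$ is defined by $k(k+1)/2$ quadratic equations, one may instead use the algebraic methods of Barvinok \cite{Bar93}, Grigoriev and Pasechnik \cite{GP}, and Bienstock \cite{Bie}. The bound in \cite{GP} gives time $n^{O(k^2)}$. Semidefinite relaxations run in polynomial time, but they lose a logarithmic or constant factor \cite{Nem,So,NRV}, or are exact under additional assumptions such as a dominant linear term \cite{TKLL}. Familiar structure in the objective need not help either, as the unbalanced Procrustes problem is NP-hard \cite{Shu}. In the other direction, the reduction in \cite{LLT} gives a lower bound of $2^{\Omega(k)}$ under the hypotheses ETH and Gap-ETH recalled below. With $k$ a function of $n$, and under these hypotheses, this leaves the following picture:
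\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\textsc{number of columns} & $\mathrm{FPTAS}$ & $\mathrm{PTAS}$\\\hline
$k=O(1)$ & yes & yes, in time $n^{O(k^2)}$\\
$1\ll k\lesssim\sqrt{\log n}$ & \textbf{?} & \textbf{?}\\
$\sqrt{\log n}\ll k\lesssim\log n$ & \textbf{?} & \textbf{?}\\
$k\gg\log n$ & no & no
\end{tabular}
\end{center}

We will show that the extra rows cost very little. A $(1-\eps)$-approximation for QP over $\V(k,n)$ can be found in randomized time
\begin{equation}\label{eq:main}
(2/\eps)^{O(k^2)}\,n^{O(1)},
\end{equation}
and in nearly linear time when $k$ and $\eps$ are fixed (Theorem~\ref{thm:St}). The first factor in \eqref{eq:main} is what exhaustive search costs on $\V(k,k)$. No assumption is made on the quadratic objective. Under Gap-ETH, \eqref{eq:main} is optimal up to the constant in the exponent for every sufficiently small $\eps$ (Theorem~\ref{thm:gap}). Under ETH, the bound $n^{O(k^2)}$ is optimal in the same sense at high accuracy (Theorem~\ref{thm:eth}). These results determine the missing entries of the table.

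The algorithm is not particular to the Stiefel manifold. For any $m$ normalized quadratic forms, it lists an $\eps$-net of their joint values on the unit sphere, in $(2/\eps)^{O(m)}$ times nearly linear time (Theorem~\ref{thm:core}). This removes the number of constraints from the exponent of the dimension in \cite{Bar93,GP,Bie}, at the price of a polynomial rather than logarithmic dependence on $1/\eps$. To our knowledge, nearly linear time was previously available for nonconvex quadratically constrained QP only when there is a hidden convex formulation, as in the trust-region problem and its generalization \cite{HK,JL}.

The main new ingredient is Proposition~\ref{prop:struct}. It splits every value of a quadratic map, approximately, into a nonconvex part that comes from a few leading eigenvectors of one linear combination of the forms, and a convex part that can be realized by a random vector. The convex part has precedents. It is a finite-dimensional counterpart of the joint essential numerical range studied by Li and Poon \cite{LP}, and the use of Gaussian vectors to solve well-spread quadratic systems appears in \cite{Bar02,BR}. Searching over Lagrange multipliers instead of points is also an established idea; see \cite{SNTI} for the case of two constraints.

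\subsection{Conventions and background}\label{sec:note}

We write $|x|$ for the Euclidean norm, $\mathbb{S}^N$ for the real symmetric $N\times N$ matrices, and $\|\cdot\|_2$, $\|\cdot\|_\F$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. Up to an additive constant, a quadratic function of $X=[x_1,\dots,x_k]\in\R^{n\times k}$ is
\begin{equation}\label{eq:f}
f(X)=\langle X,\cA X\rangle+\langle C,X\rangle=\sum_{i,j=1}^k x_i^\tp A_{ij}x_j+\tr(C^\tp X),
\end{equation}
where $\cA=(A_{ij})\in\mathbb{S}^{nk}$. Its number of nonzero coefficients is $\nnz(f)$. Implied constants are absolute unless we indicate otherwise. We measure accuracy as in \cite{LLT}.

\begin{definition}[Approximation schemes]
Let $f_{\max}$ and $f_{\min}$ be the extreme values of $f$ on $\V(k,n)$. A point $X\in\V(k,n)$ is a \emph{$(1-\eps)$-approximation} if
\[
f_{\max}-f(X)\le\eps(f_{\max}-f_{\min}).
\]
An algorithm that finds one with probability at least $2/3$ is a randomized $\mathrm{PTAS}$ if its running time is polynomial in the input size for each fixed $\eps$. It is a randomized $\mathrm{FPTAS}$ if its running time is polynomial in the input size and $1/\eps$.
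\end{definition}

For upper bounds we count arithmetic operations, square roots, and Gaussian samples. As is customary, we regard eigenvalue decompositions, matrix functions, and linear and semidefinite programs as polynomial-time subroutines, and we do not track their rounding errors. In the nearly linear bounds these subroutines are applied only to problems whose size does not depend on the ambient dimension. The lower bounds are for randomized Turing machines and for coefficients that are rational numbers of $O(\log n)$ bits.

The \emph{Exponential Time Hypothesis} (ETH) \cite{IPZ} asserts that for some $\delta>0$, no randomized algorithm decides the satisfiability of $3$-CNF formulas with $M$ clauses in time $O(2^{\delta M})$. The \emph{Gap Exponential Time Hypothesis} (Gap-ETH) \cite{Din,MR} asserts that for some $\delta,\gamma>0$ this remains so under the promise that either the formula is satisfiable or every assignment violates at least $\gamma M$ clauses. By the linear-size reduction in \cite{PY}, we may assume that every variable occurs at most $D$ times, for a constant $D$.

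A \emph{$\rho$-net} of a set is a subset that comes within $\rho$ of each of its points. We call a norm on $\R^m$ \emph{admissible} if for all $\rho\in(0,1]$ we can list, in $(2/\rho)^{O(m)}$ operations, a $\rho$-net of its unit ball and a $\rho$-net of the dual unit ball in the dual norm. Dadush \cite{Dad} constructs such nets, in time $2^{O(m)}$ times the size of an optimal net, for any norm that can be evaluated in polynomial time and is within polynomial factors of the Euclidean norm. An optimal net has at most $(3/\rho)^m$ points. Hence the $\ell^\infty$, spectral, and nuclear norms are admissible, as is their maximum on a direct sum. We use no others.

\section{Quadratic maps are fixed-parameter approximable}\label{sec:core}

Let $A_1,\dots,A_m\in\mathbb{S}^N$, and suppose that each can be applied to a vector in $T\ge N$ operations. Put
\[
q(x,v)=(x^\tp A_1v,\dots,x^\tp A_mv),\qquad q(x)=q(x,x),\qquad A(\lambda)=\sum_{i=1}^m\lambda_iA_i.
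\]
Let $\|\cdot\|$ be an admissible norm on $\R^m$, with dual $\|\cdot\|'$. We assume the normalization
\begin{equation}\label{eq:norm}
\|q(x)\|\le|x|^2\quad\text{for all }x\in\R^N.
\end{equation}
Equivalently, $\|A(\lambda)\|_2\le\|\lambda\|'$. Hence $\|q(x,v)\|\le|x||v|$, and $\|q(x)-q(z)\|\le2|x-z|$ for unit vectors $x,z$. We will also use the fact that normalizing a nonzero vector at most doubles its distance to a given unit vector.

\begin{theorem}[Image of a quadratic map]\label{thm:core}
Assume \eqref{eq:norm} and let $\eps\in(0,1]$. In $(2/\eps)^{O(m)}\,T\log 2N$ operations, a randomized algorithm lists $(2/\eps)^{O(m)}$ unit vectors such that the following holds with probability at least $0.9$. For every unit vector $x_*\in\R^N$, some listed $z$ satisfies $\|q(z)-q(x_*)\|\le\eps$.
\end{theorem}

The list cannot be much shorter. For suitable diagonal matrices the image of the sphere is $[-1,1]^m$, and an $\eps$-net of this cube in $\ell^\infty$ has at least $\eps^{-m}$ points.

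We prove the theorem through three propositions, in which $\eps\in(0,1/2]$ is fixed. Let $E\subseteq\R^N$ be a $d$-dimensional subspace with orthogonal projection $P$. We call $E$ \emph{leading} for $B\in\mathbb{S}^N$ if every unit vector spanned by the eigenvectors of $B$ with eigenvalues at least $\tr(BP)/d+\eps/2$ lies within $\eps$ of $E$. The span of the top $d$ eigenvectors is an example. The usual analysis of randomized subspace iteration \cite{HMT} gives a cheaper one, and we include the argument in the form that we need.

\begin{proposition}[Leading subspaces]\label{prop:lead}
Let $\|B\|_2\le1$, $d<N$, and $\alpha\in(0,1/2]$. Let $G\in\R^{N\times d}$ be a standard Gaussian matrix. For a suitable $s=O(\eps^{-1}\log(N/\alpha\eps))$, the column space $E$ of $(B+2I)^sG$ is leading for $B$ with probability at least $1-\alpha$.
\end{proposition}
\begin{proof}
We may assume that $B$ is diagonal with decreasing entries. Let $\beta$ be its $(d+1)$th entry. Split $(B+2I)^s=\diag(F_1,F_2)$ and $G=\bigl[\begin{smallmatrix}G_1\\G_2\end{smallmatrix}\bigr]$ after row $d$. Then $E$ is the graph of $H=F_2G_2G_1^{-1}F_1^{-1}$. The norm of each row of $G_1^{-1}$ is distributed as $1/|g|$ for a standard Gaussian scalar $g$. So $\|G_2G_1^{-1}\|_2\le(N/\alpha)^{O(1)}$ with probability at least $1-\alpha$, and we may choose $s$ so that on this event
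\[
\kappa\coloneqq\|G_2G_1^{-1}\|_2\,(1-\eps/24)^s\le\eps/16.
\]
Note that $(a+2)/(b+2)\le1-\eps/24$ whenever $a,b\in[-1,1]$ and $a\le b-\eps/8$.

For a unit vector $w=(w_1,Hw_1)\in E$, the component of $w$ along the eigenvalues below $\beta-\eps/8$ therefore has norm at most $\kappa$. So $w^\tp Bw\ge\beta-\eps/8-2\kappa^2\ge\beta-\eps/4$. Averaging over an orthonormal basis of $E$ gives $\tr(BP)/d+\eps/2\ge\beta+\eps/4$. A unit vector spanned by eigenvectors with eigenvalues at least $\beta+\eps/4$ has the form $(u,0)$ with $|Hu|\le\kappa$. It is within $\eps$ of $(u,Hu)\in E$.
\end{proof}

Let $\mathcal{N}$ be an $(\eps^2/4)$-net of the dual unit ball. For each $\mu\in\mathcal{N}$, let $E_\mu$ be a $d$-dimensional subspace with orthogonal projection $P_\mu$. Define
\[
c_\mu=\frac1d\bigl(\tr(A_1P_\mu),\dots,\tr(A_mP_\mu)\bigr),\qquad\mathcal{K}=\conv\{c_\mu:\mu\in\mathcal{N}\}.
\]
As $c_\mu$ is the average of $q$ over an orthonormal basis of $E_\mu$, the polytope $\mathcal{K}$ lies in the unit ball.

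\begin{proposition}[Decomposition of the image]\label{prop:struct}
Suppose that $E_\mu$ is leading for $A(\mu)$ for every $\mu\in\mathcal{N}$. For every unit vector $x_*\in\R^N$ there are $\mu\in\mathcal{N}$, a unit vector $z\in E_\mu$, $t\in[0,1]$, and $c\in\mathcal{K}$ with
\[
\|tq(z)+(1-t)c-q(x_*)\|\le9\eps.
\]
\end{proposition}
\begin{proof}
We move as much weight as possible into $\mathcal{K}$. Let $(x,t,c)$ minimize
\begin{equation}\label{eq:pot}
\|tq(x)+(1-t)c-q(x_*)\|+\eps t
\end{equation}
over all unit vectors $x\in\R^N$, $t\in[0,1]$, and $c\in\mathcal{K}$. The choice $x=x_*$, $t=1$ shows that the minimum is at most $\eps$. If $t=0$, any $z$ will do. So assume that $t>0$.

For $v\perp x$, $c'\in\mathcal{K}$, and small $s>0$, consider the feasible triple
\[
x_s=\frac{x+sv/(2t)}{|x+sv/(2t)|},\qquad t_s=t-s,\qquad c_s=\frac{(1-t)c+sc'}{1-t+s}.
\]
It changes the vector inside the norm in \eqref{eq:pot} by $s\bigl(q(x,v)+c'-q(x)\bigr)+O(s^2)$, and it lowers the last term by $\eps s$. By minimality and the triangle inequality,
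\[
\|q(x)-q(x,v)-c'\|\ge\eps\quad\text{for all }v\perp x,\ c'\in\mathcal{K}.
\]
The vectors on the left form a convex set. Separating it from the open ball of radius $\eps$ gives $\lambda$ with $\|\lambda\|'=1$ and
\[
x^\tp A(\lambda)x-v^\tp A(\lambda)x-\langle\lambda,c'\rangle\ge\eps\quad\text{for all }v\perp x,\ c'\in\mathcal{K}.
\]
Since $v$ ranges over a linear space, the middle term vanishes. Thus $A(\lambda)x=\sigma x$, where $\sigma\ge\langle\lambda,c'\rangle+\eps$ for all $c'\in\mathcal{K}$.

Choose $\mu\in\mathcal{N}$ with $\|\mu-\lambda\|'\le\eps^2/4$, and let $\theta=\langle\mu,c_\mu\rangle=\tr(A(\mu)P_\mu)/d$. Then
\[
|A(\mu)x-\sigma x|\le\eps^2/4,\qquad\sigma\ge\theta+3\eps/4.
\]
The eigenvalues of $A(\mu)$ below $\theta+\eps/2$ are at least $\eps/4$ away from $\sigma$. So the component of $x$ along them has norm at most $\eps$. The remaining component is within $\eps$ of $E_\mu$, as $E_\mu$ is leading. Hence some unit vector $z\in E_\mu$ has $|z-x|\le4\eps$, and so $\|q(z)-q(x)\|\le8\eps$.
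\end{proof}

We will take $d$ of order $m/\eps^2$. A net of the sphere in $E_\mu$ would then have size exponential in $1/\eps$, which is too large. A random linear perturbation reduces the search to $O(m)$ dimensions.

\begin{proposition}[Low dimensions]\label{prop:low}
Suppose that $N\le d$ and $m\le d$. In $(2d/m\eps)^{O(m)}$ operations, a randomized algorithm lists unit vectors such that for each fixed unit vector $x_*$, with probability at least $0.9$, some listed $z$ satisfies $\|q(z)-q(x_*)\|\le24\eps$.
\end{proposition}
\begin{proof}
Let $\eta=\frac{\eps}{4}\sqrt{m/d}\le1/8$. Let $\mathcal{B}$ consist of the matrices $A(\mu)-\tau I$, where $\mu$ runs over an $\eta^3$-net of the dual unit ball and $\tau$ over an $\eta^3$-net of $[-3,3]$. Then $|\mathcal{B}|\le\eta^{-am}$ for an absolute integer $a$. Put $\ell=(a+2)m$. For $B\in\mathcal{B}$, let $\Pi_B$ be its spectral projection for $[-\eta^2,\eta^2]$. Let $B^+$ be the inverse of $B$ on $\ker\Pi_B$, extended by zero on the range of $\Pi_B$.

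The algorithm samples $g\sim\mathrm{N}(0,I_N/d)$. For each $B\in\mathcal{B}$ with $\rank\Pi_B<\ell$, and each $w$ in an $\eps$-net of the Euclidean unit ball in the range of $\Pi_B$, it lists the normalization of $\eps B^+g+w$. A zero vector is replaced by any unit vector. The cost is as claimed.

By Markov's inequality, $|g|\le4$ with probability at least $15/16$. If $\rank\Pi_B\ge\ell$, the Chernoff bound $\Pr(\chi^2_\ell\le u\ell)\le(eu)^{\ell/2}$ gives
\[
\Pr\bigl(|\Pi_Bg|\le2\eta^2/\eps\bigr)\le\Pr\bigl(\chi_\ell^2\le m\eta^2/4\bigr)\le\eta^\ell.
\]
Since $|\mathcal{B}|\eta^\ell\le1/64$, with probability at least $0.9$ we have both $|g|\le4$ and
\begin{equation}\label{eq:rank}
\rank\Pi_B<\ell\quad\text{for every }B\in\mathcal{B}\text{ with }\eps|\Pi_Bg|\le2\eta^2.
\end{equation}
Assume that these hold.

Let $x$ minimize $\|q(x)-q(x_*)\|-2\eps\langle g,x\rangle$ on the unit sphere. Comparison with $x_*$ gives $\|q(x)-q(x_*)\|\le16\eps$. Moving $x$ in the directions $\pm v$ gives $\eps|\langle g,v\rangle|\le\|q(x,v)\|$ for all $v\perp x$. By the Hahn--Banach theorem, there is $\lambda$ with $\|\lambda\|'\le1$ and $\eps\langle g,v\rangle=\langle\lambda,q(x,v)\rangle$ for all $v\perp x$. In other words,
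\[
(A(\lambda)-\sigma I)x=\eps g
\]
for some $\sigma$, and necessarily $|\sigma|\le3$. So some $B\in\mathcal{B}$ has $|Bx-\eps g|\le2\eta^3$.

Applying $\Pi_B$ gives $\eps|\Pi_Bg|\le\eta^2+2\eta^3\le2\eta^2$, so the algorithm uses this $B$ by \eqref{eq:rank}. Applying $B^+$ gives $|(I-\Pi_B)x-\eps B^+g|\le2\eta\le\eps$. For $w$ within $\eps$ of $\Pi_Bx$, the listed vector $z$ is within $4\eps$ of $x$. Therefore $\|q(z)-q(x_*)\|\le8\eps+16\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
It suffices to achieve error $O(\eps)$ for $\eps\le1/2$. It also suffices to succeed for each fixed $x_*$ with probability at least $0.7$. Indeed, the image of the sphere has an $\eps$-net of at most $(3/\eps)^m$ points, and $O(m\log(2/\eps))$ independent runs handle all of them with probability at least $0.9$.

Let $d=\lceil a'm/\eps^2\rceil$ for a large absolute constant $a'$. If $N\le d$, use Proposition~\ref{prop:low}. Otherwise proceed as follows.
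\begin{enumerate}[\upshape (i)]
\item For each $\mu\in\mathcal{N}$, compute an orthonormal basis of a subspace $E_\mu$ by Proposition~\ref{prop:lead}, with $B=A(\mu)$ and $\alpha=1/(10|\mathcal{N}|)$.
\item For each $\mu\in\mathcal{N}$, apply Proposition~\ref{prop:low} to the restriction of $q$ to $E_\mu$. Let $\mathcal{Z}\subseteq\R^N$ be the union of the lists.
\item For each $b$ in an $\eps$-net of the unit ball of $\|\cdot\|$, find by linear programming a convex combination $c^b=\sum_\mu p_\mu c_\mu$ that minimizes $\max_{\lambda\in\mathcal{N}}\langle\lambda,c^b-b\rangle$. With independent standard Gaussian vectors $g_\mu$, sample $y_b=\sum_\mu\sqrt{p_\mu/d}\,P_\mu g_\mu$.
\item List the normalization of $\sqrt{t'}\,z'+\sqrt{1-t'}\,y_b$ for all $z'\in\mathcal{Z}$, all $b$, and all $t'$ in an $\eps$-net of $[0,1]$.
\end{enumerate}
These steps take $(2/\eps)^{O(m)}\log 2N$ matrix-vector products and vector operations in $\R^N$, and $(2/\eps)^{O(m)}$ further operations.

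Fix $x_*$. With probability at least $0.9$, all the $E_\mu$ are leading. Condition on such an outcome of (i), and take $\mu,z,t,c$ from Proposition~\ref{prop:struct}. With probability at least $0.9$, step (ii) yields $z'$ with $\|q(z')-q(z)\|\le24\eps$. Condition on this as well. Choose $t'$ within $\eps$ of $t$ and $b$ within $\eps$ of $c$. The objective in (iii) lies between $\frac12\|c^b-b\|$ and $\|c^b-b\|$, so $\|c^b-b\|\le2\eps$. Consequently
\begin{equation}\label{eq:mean}
\|t'q(z')+(1-t')c^b-q(x_*)\|=O(\eps).
\end{equation}

Let $w=\sqrt{t'}\,z'+\sqrt{1-t'}\,y_b$. The covariance $\Sigma=\sum_\mu p_\mu P_\mu/d$ of $y_b$ has $\tr\Sigma=1$ and $\|\Sigma\|_2\le1/d$. We have $\mathbb{E}|w|^2=1$ and $\mathbb{E}q(w)=t'q(z')+(1-t')c^b$. For a fixed $B\in\mathbb{S}^N$ with $\|B\|_2\le1$, the variable $z'^\tp By_b$ is Gaussian with variance at most $1/d$. Moreover, both the spectral norm and the squared Frobenius norm of $\Sigma^{1/2}B\Sigma^{1/2}$ are at most $1/d$. The Hanson--Wright inequality \cite[Theorem~6.2.1]{Ver} then gives
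\[
\Pr\bigl(|w^\tp Bw-\mathbb{E}\,w^\tp Bw|>\eps\bigr)\le4e^{-\Omega(d\eps^2)}.
\]
Apply this to $B=I$, and to $B=A(\lambda)$ for $\lambda$ in a $\frac12$-net of the dual unit ball with at most $5^m$ points. If $a'$ is large enough, then with probability at least $0.9$ we get $\bigl||w|^2-1\bigr|\le\eps$ and $\|q(w)-\mathbb{E}q(w)\|\le2\eps$. Normalizing $w$ changes $q(w)$ by at most $\eps$. Together with \eqref{eq:mean}, this proves the theorem.
\end{proof}

\begin{corollary}[QP with few quadratic constraints]\label{cor:qcqp}
Let $m\ge1$ and $\eps\in(0,1]$. For $i=0,\dots,m$, let $h_i(x)=x^\tp A_ix+b_i^\tp x+c_i$ with $\|A_i\|_2\le1$ and $|b_i|\le1$, where each $A_i$ can be applied in $T\ge N$ operations. Suppose that
\[
\max\{h_0(x):x\in\R^N,\ |x|\le1,\ h_1(x)\le0,\dots,h_m(x)\le0\}
\]
is feasible, with value $h_*$. In $(2/\eps)^{O(m)}\,T\log2N$ operations and with probability at least $0.9$, one finds $x$ with $|x|\le1$, $h_0(x)\ge h_*-\eps$, and $h_i(x)\le\eps$ for $i=1,\dots,m$.
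\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:core}, with accuracy $\eta$ and the $\ell^\infty$ norm, to the forms $t^2$ and $(x^\tp A_ix+tb_i^\tp x)/2$ in the variables $(t,x,s)\in\R^{N+2}$. Scale the listed vectors to length $\sqrt2$, with signs such that $t\ge0$. A maximizer $x_*$ gives the vector $(1,x_*,\sqrt{1-|x_*|^2})$ of this length. So some listed vector has $t=1+O(\eta)$, $|x|\le1+O(\eta)$, and $h_i(x)=h_i(x_*)+O(\eta)$ for all $i$. Take $\eta$ to be a small multiple of $\eps$ and project each listed $x$ onto the unit ball. Return the best one among those with $h_1,\dots,h_m\le\eps$.
\end{proof}

\section{Unconstrained QP is fixed-parameter approximable over Stiefel manifold}\label{sec:St}

Orthogonality constraints, unlike the general constraints in Corollary~\ref{cor:qcqp}, can be restored exactly. It is convenient to allow any Gram matrix.

\begin{proposition}[Prescribed Gram matrix]\label{prop:gram}
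Let $k\le n$, $\eps\in(0,1]$, and let $G\in\mathbb{S}^k$ be positive semidefinite with $\tr G\le1$. Put $\mathcal{M}=\{Y\in\R^{n\times k}:Y^\tp Y=G\}$. For $i=1,\dots,s$, let $h_i(Y)=\langle Y,\cA_iY\rangle+\langle C_i,Y\rangle$, where $\|\cA_i\|_2\le1$, $\|C_i\|_\F\le1$, and $\cA_i$ can be applied in $T\ge nk$ operations. In $(2/\eps)^{O(k^2+s)}\,T\log2n$ operations one can list points of $\mathcal{M}$ such that, with probability at least $0.9$, every $Y_*\in\mathcal{M}$ has a listed $Y'$ with $\max_i|h_i(Y')-h_i(Y_*)|\le\eps$.
\end{proposition}
\begin{proof}
Consider the quadratic map
\[
q(t,Y)=\Bigl(t^2,\ \bigl(\tfrac12\langle Y,\cA_iY\rangle+\tfrac12t\langle C_i,Y\rangle\bigr)_{i=1}^s,\ Y^\tp Y\Bigr)\in\R^{s+1}\oplus\mathbb{S}^k.
\]
It satisfies \eqref{eq:norm} for the maximum of the $\ell^\infty$ norm on $\R^{s+1}$ and the nuclear norm on $\mathbb{S}^k$. Apply Theorem~\ref{thm:core} with accuracy $\eta$. Scale the listed vectors to length $\sqrt{1+\tr G}$, with signs such that $t\ge0$. For each listed $(t,Y)$, compute a polar decomposition $Y=Q(Y^\tp Y)^{1/2}$ with $Q\in\V(k,n)$, and output $Y'=QG^{1/2}\in\mathcal{M}$.

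For $Y_*\in\mathcal{M}$, some listed vector has $\|q(t,Y)-q(1,Y_*)\|\le2\eta$. Then $|t-1|\le2\eta$ and $h_i(Y)=h_i(Y_*)+O(\eta)$. The Powers--St{\o}rmer inequality \cite{PS} gives
\[
\|Y-Y'\|_\F^2=\|(Y^\tp Y)^{1/2}-G^{1/2}\|_\F^2\le\|Y^\tp Y-G\|_*\le2\eta.
\]
So $h_i(Y')=h_i(Y_*)+O(\sqrt\eta)$. Take $\eta$ to be a small multiple of $\eps^2$.
\end{proof}

For $G\succ0$, the map $Y\mapsto YY^\tp$ takes $\mathcal{M}$ onto a Grassmann or flag manifold in the models of \cite{LLT}, up to scale. It turns linear functions on that manifold into quadratic functions of $Y$. So the proposition also applies to linear programming with few constraints over those manifolds, with additive errors in the objective and constraints.

To obtain a $(1-\eps)$-approximation, we must compare the coefficients of $f$ with its range
\[
r\coloneqq f_{\max}-f_{\min}.
\]
Subtracting $(\tr A_{ij}/n)I$ from every block $A_{ij}$ in \eqref{eq:f} changes $f$ by a constant on $\V(k,n)$. We therefore assume that $\tr A_{ij}=0$ for all $i,j$. A product with $\cA$ then costs $O(\nnz(f)+nk^2)$ operations, in terms of the original $f$.

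\begin{proposition}[Coefficients and range]\label{prop:range}
Let $f$ be as in \eqref{eq:f}, with $\tr A_{ij}=0$ for all $i,j$.
\begin{enumerate}[\upshape (i)]
\item For $X\in\V(k,n)$ and skew-symmetric $K,K'\in\R^{n\times n}$, we have $|f(e^KX)-f(e^{K'}X)|\le r\|K-K'\|_2$.
\item We have $\|C\|_*\le r/2$. If $n\ge3k$, then $|\langle X,\cA X\rangle|\le2r\|X\|_2^2$ for all $X\in\R^{n\times k}$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $t\mapsto f(e^{tK}X)-(f_{\max}+f_{\min})/2$ is entire of exponential type at most $2\|K\|_2$, and is bounded by $r/2$ on $\R$. By Bernstein's inequality \cite[Chapter~11]{Boas}, its derivative is at most the product of these numbers. So $|\langle\nabla f(X),KX\rangle|\le r\|K\|_2$ for all $X\in\V(k,n)$ and skew-symmetric $K$. Now let $K_t=K+t(K'-K)$. Then
\[
\frac{d}{dt}e^{K_t}=\Bigl(\int_0^1e^{sK_t}(K'-K)e^{-sK_t}\,ds\Bigr)e^{K_t},
\]
and the matrix in parentheses is skew-symmetric with norm at most $\|K'-K\|_2$. Integrating over $t\in[0,1]$ gives (i).

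On $\V(k,n)$ we have $2\langle C,X\rangle=f(X)-f(-X)\le r$, so $\|C\|_*\le r/2$. The form $f_2(X)\coloneqq\langle X,\cA X\rangle=(f(X)+f(-X))/2$ takes values in $[f_{\min},f_{\max}]$ and has mean zero on $\V(k,n)$. So $|f_2|\le r$ there.

Let $\omega$ be the maximum of $|f_2|$ on $\{X:\|X\|_2\le1\}$, attained at $X$. Put $Z=(I-X^\tp X)^{1/2}$, and let $P$ be an orthogonal projection of rank $k$ with $PX=X$. Let $Q$ and $Q'$ be uniformly random orthonormal $k$-frames in the kernel and the range of $P$ respectively. Then $X+QZ\in\V(k,n)$ and $\mathbb{E}f_2(X+QZ)=f_2(X)+\mathbb{E}f_2(QZ)$. As the blocks have trace zero,
\[
\mathbb{E}f_2(QZ)=\frac1{n-k}\sum_{i,j}(Z^2)_{ij}\tr\bigl(A_{ij}(I-P)\bigr)=-\frac{k}{n-k}\,\mathbb{E}f_2(Q'Z).
\]
Since $\|Q'Z\|_2\le1$ and $n\ge3k$, we obtain $\omega\le r+\omega/2$.
\end{proof}

\begin{theorem}[Approximation scheme for Stiefel QP]\label{thm:St}
Let $k\le n$, let $f$ be any quadratic function on $\R^{n\times k}$, and let $\eps\in(0,1]$. A $(1-\eps)$-approximation to the maximum of $f$ over $\V(k,n)$ can be found, with probability at least $2/3$, within either of the following numbers of operations:
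\begin{enumerate}[\upshape (i)]
\item $(2k/\eps)^{O(k^2)}\,(\nnz(f)+n)\log2n$;
\item $(2/\eps)^{O(k^2)}\,n^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that $n<3k$. Every point of $\V(k,n)$ equals $e^KX_\pm$ for a skew-symmetric $K$ with $\|K\|_2\le\pi$, where $X_\pm$ consists of the first $k$ columns of $\diag(\pm1,1,\dots,1)$. By Proposition~\ref{prop:range}(i), it suffices to try an $\eps$-net of such $K$. This takes $(2/\eps)^{O(k^2)}$ operations. From now on $n\ge3k$, and $\cA$ and $C$ are not both zero.

For (i), use $O(\log2n)$ steps of the power method on $\cA^2$ from a random start \cite{KW}. With probability at least $0.9$, this yields $\alpha$ with $\|\cA\|_2\le\alpha\le2\|\cA\|_2$. By Proposition~\ref{prop:range}(ii), the number $\beta=k\alpha+\sqrt k\|C\|_\F$ is at most $5kr$. Apply Proposition~\ref{prop:gram} to $f(\sqrt k\,Y)/\beta$, with $G=I/k$ and accuracy $\eps/(5k)$. Return the best of the points $\sqrt k\,Y'$.

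For (ii) we must avoid this loss of a factor $k$. We rescale the problem by means of the noncommutative Grothendieck inequality, whose algorithmic use goes back to \cite{NRV}. In Haagerup's form \cite{Haa}, it says that for a bilinear form $b$ on $\mathbb{C}^{n\times n}$ with $|b(X,Y)|\le\|X\|_2\|Y\|_2$, there are states $\varphi_1,\varphi_2,\psi_1,\psi_2$ with
\[
|b(X,Y)|\le\bigl(\varphi_1(X^*X)+\varphi_2(XX^*)\bigr)^{1/2}\bigl(\psi_1(Y^*Y)+\psi_2(YY^*)\bigr)^{1/2}.
\]
Proposition~\ref{prop:range}(ii) and polarization give $|\langle X,\cA Y\rangle|\le4r\|X\|_2\|Y\|_2$. The complex bilinear extension of this form, applied to the first $k$ columns of $n\times n$ matrices, has norm at most $16r$. Take real parts of the density matrices of the four states and use the arithmetic-geometric mean inequality. We obtain positive semidefinite $R_0\in\mathbb{S}^k$ and $S\in\mathbb{S}^n$ with $\tr R_0+\tr S\le32r$ and
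\begin{equation}\label{eq:dom}
|\langle X,\cA X\rangle|\le\nu(X)^2\coloneqq\tr(R_0X^\tp X)+\tr(SXX^\tp)\quad\text{for all }X\in\R^{n\times k}.
\end{equation}
Condition \eqref{eq:dom} is a pair of linear matrix inequalities in $(R_0,S)$. So semidefinite programming finds such a pair with $\tr R_0+\tr S=O(r)$. Scale $f$, $R_0$, and $S$ so that $\tr R_0+\tr S+\|C\|_*=1$. Now $r=\Omega(1)$, and additive error $O(\eps)$ is enough.

As $\nu^2$ is a positive semidefinite quadratic form, \eqref{eq:dom} implies $|\langle X,\cA X'\rangle|\le\nu(X)\nu(X')$. Also $\nu(X)\le\|X\|_2$. Hence
\begin{equation}\label{eq:lip}
|f(X)-f(X')|\le3\|X-X'\|_2\quad\text{for }X,X'\in\V(k,n).
\end{equation}
Rotate $\R^n$ so that $S$ is diagonal with decreasing entries. All but the first $k$ of them are at most $1/k$. Write $X=[X_1;X_2]$, where $X_1$ consists of the first $k$ rows. We will guess $X_1$ and optimize over $X_2$.

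Let $X_1$ run over an $\eps^2$-net of the spectral unit ball in $\R^{k\times k}$. A maximizer of $f$ has the form $[Z;Q(I-Z^\tp Z)^{1/2}]$ with $Q\in\V(k,n-k)$. Recall that $\|B^{1/2}-B'^{1/2}\|_2\le\|B-B'\|_2^{1/2}$ for $B,B'\succeq0$. So if $\|X_1-Z\|_2\le\eps^2$, the frame $[X_1;Q(I-X_1^\tp X_1)^{1/2}]$ is within $3\eps$ of the maximizer. By \eqref{eq:lip}, restricting $X_1$ to the net loses at most $9\eps$.

Put $R=R_0+I/k+(C^\tp C)^{1/2}$ and $Y=X_2R^{1/2}/\sqrt2$. Then $R\succ0$ and $\tr R\le2$. For fixed $X_1$, the condition $X\in\V(k,n)$ becomes
\[
Y^\tp Y=G\coloneqq\tfrac12R^{1/2}(I-X_1^\tp X_1)R^{1/2},\qquad\tr G\le1.
\]
By the choice of $R$ and the Cauchy--Schwarz inequality,
\[
\nu([0;X_2])\le\sqrt2\|Y\|_\F,\qquad|\langle C,[0;X_2]\rangle|\le\|C\|_*^{1/2}\,\|X_2(C^\tp C)^{1/4}\|_\F\le\sqrt2\|Y\|_\F.
\]
Also $\nu([X_1;0])\le1$. So as a function of $Y$, the quadratic part of $f$ has norm at most $2$ and its linear part has norm at most $3\sqrt2<5$. Proposition~\ref{prop:gram}, applied to $f/5$ without its constant term, optimizes over $X_2$ to within $5\eps$. The best point over all $X_1$ has value at least $f_{\max}-14\eps$, with probability at least $0.9$.
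\end{proof}

No such bound holds for QP over the Grassmannian of projection matrices unless NP has randomized polynomial-time algorithms. It would give a randomized $\mathrm{FPTAS}$ on $\Gr(1,n)$, where approximation to inverse polynomial accuracy is already NP-hard \cite{LLY}.

\section{The exponent is optimal under ETH and Gap-ETH}\label{sec:lower}

Both reductions in this section pass through QP over a polytope of $p\times p$ matrices, where $k\ge2p$. The many rows of $X$ will hold the weights of a convex combination. The orthogonality relations will then copy that combination into a $p\times p$ block of $X$. This gives about $k^2$ usable variables, in place of the $k$ diagonal entries used in \cite{LLT}.

Partition $\{1,\dots,p\}$ into blocks $I_a$. For each $a$, let $\cU_a$ be a nonempty set of at most $J$ rational matrices $u\in\R^{I_a\times p}$ whose rows $u_i$ have norm at most one. We regard the sets $\cU_a$ as disjoint. Stacking the blocks gives a polytope
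\[
\mathcal{P}=\prod_a\conv\cU_a\subseteq\R^{p\times p}.
\]
For an integer $L\ge1$, call $U\in\mathcal{P}$ \emph{$L$-bounded} if its blocks can be written as convex combinations $\sum_{u\in\cU_a}\pi_uu$ with $\sum_a\sum_{u\in\cU_a}\pi_uu^\tp u\preceq L^2I$.

\begin{proposition}[Polytope QP as Stiefel QP]\label{prop:gadget}
Let $\phi$ be a rational quadratic form on $\R^{p\times p}$ with $|\phi(U)|\le\|U\|_\F^2$, and let $\zeta\in(0,1]$ be rational. For any $k,n$ with $2p\le k\le n$ and $n\ge p(J+2)$, one can construct in polynomial time a quadratic function $f$ on $\V(k,n)$ such that
\begin{enumerate}[\upshape (i)]
\item $f_{\max}\ge\phi(U)$ for every $L$-bounded $U\in\mathcal{P}$;
\item $f_{\max}\le\max_{\mathcal{P}}\phi+\zeta p$;
\item $f_{\max}-f_{\min}=O(L^2p/\zeta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Our $f$ will depend only on the first $2p$ columns. Every $2p$-frame extends to a $k$-frame, so we may assume that $k=2p$. Write
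\[
X=[X',X'']=\begin{bmatrix}H&Z\\W&Y\\O&F\end{bmatrix},
\]
where $X'$ and $X''$ have $p$ columns each. The top blocks have $p$ rows. The middle rows are indexed by the pairs $(i,u)$ with $i\in I_a$ and $u\in\cU_a$ for the same $a$. At least $p$ rows remain for the bottom blocks.

Consider the linear space of matrices of the size of $W$ in which row $(i,u)$ equals $w_ue_i^\tp$, for scalars $w_u$ that do not depend on $i$. Let $\widetilde W$ be the orthogonal projection of $W$ onto this space, and let $w_u$ be its coefficients. Let $\widetilde Y$ have row $(i,u)$ equal to $\frac{3}{4L}w_uu_i$. Both matrices are linear in $X$. Define $e\ge0$ and $f$ by
\[
e^2=\|H-\tfrac35I\|_\F^2+\|W-\widetilde W\|_\F^2+\|O\|_\F^2+\|Y-\widetilde Y\|_\F^2,\qquad
f(X)=\phi\bigl(-\tfrac{5L}4Z\bigr)-\frac{250L^2}{\zeta}\,e^2.
\]
On $\V(2p,n)$ we have $\|Z\|_\F^2\le p$ and $e^2=O(p)$, which gives (iii).

For (i), take $H=\frac35I$, $w_u=\frac45\sqrt{\pi_u}$, $W=\widetilde W$, $Y=\widetilde Y$, $O=0$, and $Z=-\frac4{5L}U$. Then $X'^\tp X'=I$ and $X'^\tp X''=0$. Let $\Sigma=\sum_u\pi_uu^\tp u$. By convexity $U^\tp U\preceq\Sigma$, so
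\[
Z^\tp Z+Y^\tp Y\preceq\frac{16}{25L^2}\Sigma+\frac{9}{25L^2}\Sigma\preceq I.
\]
We can therefore choose $F$ so that $X''^\tp X''=I$. At this point $e=0$ and $f(X)=\phi(U)$.

For (ii), let $X\in\V(2p,n)$ be arbitrary, and put $s_a=\sum_{u\in\cU_a}w_u^2$. The columns of $\widetilde W$ have disjoint supports, and those indexed by $I_a$ have squared norm $s_a$. The projection acts on each block of columns separately and does not increase its Frobenius norm. So $s_a\le1$ and $\|\widetilde W\|_2\le1$. The matrix $\widetilde X=[\frac35I;\widetilde W;0]$ satisfies $\|\widetilde X-X'\|_\F\le e$. From $X'^\tp X''=0$ we get $\|\frac35Z+\widetilde W^\tp Y\|_\F\le e$, and hence
\begin{equation}\label{eq:copy}
\|\tfrac35Z+\widetilde W^\tp\widetilde Y\|_\F\le2e.
\end{equation}
Let $U\in\mathcal{P}$ have blocks $\sum_{u\in\cU_a}(w_u^2/s_a)u$, taking any element of $\cU_a$ if $s_a=0$. Block $a$ of $\widetilde W^\tp\widetilde Y$ is $\frac{3}{4L}s_a$ times block $a$ of $U$. For $i\in I_a$, column $i$ of $\widetilde X$ has norm $(\frac9{25}+s_a)^{1/2}$, whereas column $i$ of $X'$ has norm one. It follows that $\sum_a|I_a|(s_a-\frac{16}{25})^2\le9e^2$. With \eqref{eq:copy}, this gives $\|\frac35Z+\frac{12}{25L}U\|_\F\le5e$. So $\Delta\coloneqq\|\frac{5L}4Z+U\|_\F\le11Le$. Finally, $\|U\|_\F^2\le p$, so
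\[
\phi\bigl(-\tfrac{5L}4Z\bigr)\le\phi(U)+2\sqrt p\,\Delta+\Delta^2\le\phi(U)+\zeta p+2\Delta^2/\zeta.
\]
The last term is at most the penalty in $f$.
\end{proof}

The two theorems below hold even for the easier task of \emph{$\eps$-estimation}, by which we mean computing a number within $\eps(f_{\max}-f_{\min})$ of $f_{\max}$. The first reduction compares groups of clauses with groups of variables, in the spirit of birthday repetition \cite{AIM}.

\begin{theorem}[Lower bound at fixed accuracy]\label{thm:gap}
Assume Gap-ETH. There are $c,\eps_0>0$ such that for every fixed $\eps\in(0,\eps_0]$, no randomized algorithm $\eps$-estimates unconstrained QP over $\V(k,n)$ in time $(1/\eps)^{ck^2}n^{O(1)}$.
\end{theorem}
\begin{proof}
In this proof constants may depend on $\gamma$ and $D$, and we take $\gamma$ rational. Fix an integer $\ell\ge1$ and consider a formula with a large number $M$ of clauses. Let $h$ be the least perfect square with $\ell h^2\ge M$. Then $\ell h^2\le2M$.

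Assign every clause to one of $h$ clause groups and every variable to one of $h$ variable groups, uniformly and independently. An occurrence of a variable of group $b$ in a clause of group $a$ is said to lie in \emph{cell} $(a,b)$. The expected number of other occurrences in the cell of a given one is at most $3M/h^2+(D+2)/h\le4\ell$. Let $\tau=\lceil2400/\gamma\rceil$. Delete every clause that has an occurrence in a cell with more than $\tau\ell$ occurrences. By Markov's inequality, each clause is deleted with probability at most $12/\tau$. So at most $\gamma M/2$ clauses are deleted, with probability at least $0.99$.

An assignment to the variables that still occur in a cell determines a \emph{label} $j\in\{0,\dots,Q-1\}$, where $Q=2^{\tau\ell}$: read the values of the occurrences as binary digits. Represent $j$ by the rational unit vector
\[
\omega_j=\Bigl(\frac{Q^2-j^2}{Q^2+j^2},\frac{2Qj}{Q^2+j^2}\Bigr)\in\R^2.
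\]
For $j\ne j'$ we have $|\omega_j-\omega_{j'}|\ge1/Q$, and so $\langle\omega_j,\omega_{j'}\rangle\le1-1/(2Q^2)$. Choose also independent uniform signs $\xi_{ab}$, one for each cell.

Let $p=2h$, let all blocks $I_a$ be singletons, and view $u\in\R^p$ as $(u[1],\dots,u[h])$ with $u[i]\in\R^2$. For $a\le h$, each satisfying assignment of the remaining clauses in group $a$ contributes to $\cU_a$ the unit vector with $u[b]=\xi_{ab}\omega_j/\sqrt h$, where $j$ is the label that it gives to cell $(a,b)$. If there is no such assignment, we reject the formula. For $b\le h$, each assignment of the remaining variables in group $b$ contributes to $\cU_{h+b}$ the unit vector with $u[a]=\xi_{ab}\omega_j/\sqrt h$, where $j$ is again its label on cell $(a,b)$. Every group involves at most $\tau\ell h$ variables, so we may take $J=2^{\tau\ell h}$. With $U_i$ the $i$th row of $U$, define
\[
\phi(U)=2\sum_{a,b=1}^h\langle U_a[b],U_{h+b}[a]\rangle,\qquad\zeta=\frac{\gamma}{16\tau Q^2}.
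\]
Then $|\phi(U)|\le\|U\|_\F^2$. Let $f$ be given by Proposition~\ref{prop:gadget}, with $L$ a large absolute constant.

Suppose that the formula is satisfiable. A fixed satisfying assignment gives a point $U\in\prod_a\cU_a$ with $\phi(U)=p$. After permuting columns, $\sqrt h\,U$ consists of four $h\times h$ blocks. Conditionally on the groups, each block has independent centered entries bounded by one. So $\|U\|_2\le L$ with probability at least $0.99$ \cite[Theorem~4.4.5]{Ver}. In that case $U$ is $L$-bounded and $f_{\max}\ge p$.

Suppose instead that every assignment violates at least $\gamma M$ clauses, and that at most $\gamma M/2$ were deleted. As $\phi$ is affine in each row, its maximum over $\mathcal{P}$ is attained at some $U\in\prod_a\cU_a$. The last $h$ rows of $U$ define an assignment, which violates at least $\gamma M/2$ remaining clauses. Each of these has an occurrence on which the assignments of its clause group and its variable group disagree. So the two labels differ in at least $\gamma M/(2\tau\ell)\ge\gamma h^2/(4\tau)$ cells. Each such cell lowers $\phi$ by at least $1/(hQ^2)$. Thus $\phi(U)\le(1-2\zeta)p$ and $f_{\max}\le(1-\zeta)p$.

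By Proposition~\ref{prop:gadget}(iii), $\eps$-estimation distinguishes the two cases when $\eps$ is at most a small multiple of $\zeta^2$. So there is a constant $a_0\ge1$ such that $\eps\le2^{-a_0\ell}$ suffices. The construction takes time $n^{O(1)}$ and works for any $k\le n$ with
\begin{equation}\label{eq:size}
k\ge4h,\qquad n\ge p(J+2),\qquad\text{where}\quad(4h)^2\le32M/\ell,\quad p(J+2)=2^{O(\sqrt{\ell M})}.
\end{equation}
Given $\eps\le\eps_0\coloneqq2^{-a_0}$, take $\ell=\lfloor\log_2(1/\eps)/a_0\rfloor$ and the least $k,n$ in \eqref{eq:size}. Then $\log_2(1/\eps)\le2a_0\ell$, and
\[
(1/\eps)^{ck^2}n^{O(1)}\le2^{64a_0cM+o(M)}.
\]
This contradicts Gap-ETH if $c<\delta/(64a_0)$.
\end{proof}

At inverse polynomial accuracy the exponent $k^2$ falls on $n$, and ETH is enough to show this. We pack equations into integers as P\u{a}tra\c{s}cu and Williams \cite{PW} did for the $d$-SUM problem.

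\begin{theorem}[Lower bound at high accuracy]\label{thm:eth}
Assume ETH. There are $c>0$ and $k_0$ such that for every fixed $k\ge k_0$, no randomized algorithm $\eps$-estimates unconstrained QP over $\V(k,n)$ in time $O\bigl((n/\eps)^{ck^2}\bigr)$. This holds even if $1/\eps\le n^{O(1)}$.
\end{theorem}
\begin{proof}
Consider systems of at most $M$ equations $x_i+x_j+x_l=1$ in at most $M$ variables with values in $\{0,1\}$. The standard reduction from $3$-SAT to this problem \cite{Sch} has linear size. So by ETH it cannot be decided in time $O(2^{\delta'M})$, for some $\delta'>0$.

Put $p=\lfloor k/2\rfloor$, $m=\lfloor p^2/4\rfloor$, and $\ell=\lceil M/m\rceil$. Divide the equations into $m$ groups of at most $\ell$, and add up those in each group with weights $1,4,4^2,\dots$. Every left-hand side lies in $\{0,1,2,3\}$, so this does not change the solution set. Divide the variables into $m$ groups of $\ell$, adding unused variables if necessary. The question becomes whether there are $j_1,\dots,j_m\in\{0,\dots,2^\ell-1\}$ with
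\begin{equation}\label{eq:sum}
a_{1j_1}+\dots+a_{mj_m}=b,
\end{equation}
for given vectors $a_{ij},b\in\{0,\dots,4^\ell\}^m$.

The convex hull of the $m2^\ell$ vectors $m(e_i,je_i,j^2e_i,a_{ij})\in\R^{4m}$ consists of the points
\[
(s,y,z,v)=\sum_{i,j}\pi_{ij}\,(e_i,je_i,j^2e_i,a_{ij}),\qquad\pi_{ij}\ge0,\quad\sum_{i,j}\pi_{ij}=m.
\]
Let $\bar s=(s_1+\dots+s_m)/m$, which equals one on this polytope. Define the quadratic form
\[
\psi(s,y,z,v)=\sum_{i=1}^m(s_iz_i-y_i^2)+\sum_{i=1}^m(s_i-\bar s)^2+|v-\bar sb|^2.
\]
Every summand is nonnegative on the polytope, because $s_iz_i-y_i^2=\sum_{j<j'}\pi_{ij}\pi_{ij'}(j-j')^2$. A solution of \eqref{eq:sum} gives a point with $\psi=0$.

Conversely, suppose that $\psi\le\eta^2$ at some point of the polytope, where $\eta=1/(8m4^\ell)$. Let $j_i$ maximize $\pi_{ij}$ over $j$. Then $|s_i-1|\le\eta$ and
\[
\tfrac12s_i(s_i-\pi_{ij_i})\le\sum_{j<j'}\pi_{ij}\pi_{ij'}\le\eta^2.
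\]
So $s_i-\pi_{ij_i}\le2\eta$, and $(\pi_{ij})_j$ is within $5\eta$ in $\ell^1$ of the unit mass at $j_i$. Each coordinate of the integer vector $\sum_ia_{ij_i}-b$ is then at most $\eta+5\eta m4^\ell<1$ in absolute value. Hence \eqref{eq:sum} holds.

Embed $\R^{4m}$ in $\R^{p\times p}$ and use a single block. Divide the $m2^\ell$ vectors by an integer of order $4^\ell$, so that they have Frobenius norm at most one. Here and below, constant factors may depend on $k$. Every point of the resulting polytope $\mathcal{P}$ is $1$-bounded. Let $\phi$ be $-\psi$ divided by an integer of order $16^\ell$, so that $|\phi(U)|\le\|U\|_\F^2$. For a suitable $\zeta=\Theta(2^{-12\ell})$, the maximum of $\phi$ on $\mathcal{P}$ is zero if \eqref{eq:sum} is solvable, and at most $-2\zeta p$ otherwise.

By Proposition~\ref{prop:gadget}, $\eps$-estimation over $\V(k,n)$ decides \eqref{eq:sum}, with $n=\Theta(2^\ell)$ and $\eps=\Theta(2^{-24\ell})$. Since $m\ge k^2/100$ for $k\ge4$, we have $(n/\eps)^{ck^2}=O(2^{2500cM})$. The reduction itself takes time $n^{O(1)}$ with an absolute exponent, which is $O(2^{\delta'M})$ if $k_0$ is large enough. Take $c=\delta'/2500$.
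\end{proof}

\begin{corollary}[Thresholds for Stiefel QP]\label{cor:thr}
Let $k=k(n)\le n$ be computable in time polynomial in $n$. Consider unconstrained QP over the manifolds $\V(k(n),n)$.
\begin{enumerate}[\upshape (i)]
\item If $k$ is bounded, there is a randomized $\mathrm{FPTAS}$. If $k\to\infty$ and ETH holds, there is none.
\item If $k=O(\sqrt{\log n})$, there is a randomized $\mathrm{PTAS}$. If $k/\sqrt{\log n}\to\infty$ and Gap-ETH holds, there is none.
\end{enumerate}
\end{corollary}
\begin{proof}
Both schemes are given by Theorem~\ref{thm:St}(ii). Suppose that $k\to\infty$ and that there is an $\mathrm{FPTAS}$. Apply it to objectives that involve only the first $k_1$ columns. For every fixed $k_1$ and all large $n$, this $\eps$-estimates QP over $\V(k_1,n)$ in time $O((n/\eps)^a)$, with $a$ independent of $k_1$. For large $k_1$, this contradicts Theorem~\ref{thm:eth}.

Suppose that $k/\sqrt{\log n}\to\infty$ and that there is a $\mathrm{PTAS}$. Use the reduction in Theorem~\ref{thm:gap} with $\ell=1$. Choose $a$ so that the reduction and the scheme, at accuracy $\eps_0$, together take time $O(n^a)$. For a formula with $M$ clauses, let $n=2^{\lfloor\delta M/a\rfloor}$. Then $k(n)^2/M\to\infty$, so \eqref{eq:size} holds for all large $M$. The total time is $O(2^{\delta M})$, contrary to Gap-ETH.
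\end{proof}

\section{Conclusion}

The table in Section~\ref{sec:intro} can now be completed. The schemes are randomized, and the negative entries assume ETH for $\mathrm{FPTAS}$ and Gap-ETH for $\mathrm{PTAS}$.
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
\textsc{number of columns} & $\mathrm{FPTAS}$ & $\mathrm{PTAS}$\\\hline
$k=O(1)$ & yes & yes, in nearly linear time\\
$1\ll k\lesssim\sqrt{\log n}$ & no & yes\\
$\sqrt{\log n}\ll k\lesssim\log n$ & no & no\\
$k\gg\log n$ & no & no
\end{tabular}
\end{center}

At fixed accuracy, the exponential cost of Stiefel QP is governed by the codimension $k(k+1)/2$ of the manifold and not by its dimension. We have made no attempt to optimize the constants in the exponents, and the algorithms as stated are not practical. They do show that for a fixed number of columns, the large-scale work needed for a global guarantee is subspace iteration, with all remaining nonconvexity confined to problems whose size does not depend on $n$.

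\end{document}
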